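# The Cost of Zero Delay in the Rate-Distortion-Perception Tradeoff of Finite Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matsumoto showed for deterministic block codes that a rate sufficient for distortion and for perception separately is sufficient for both. We show that this fails for fixed-rate zero-delay codes. For finite memoryless sources with additive distortion, we find the least distortion of such codes at all rates of common and decoder randomness. It is the same for every bound $S<1$ on the variational distance between the source and reconstruction sequences. Above the entropy, codes with no randomness at all attain the formula if $S$ is close enough to 1, or for any $S>0$ if the observer ignores a bounded number of initial letters. In examples, the loss against Matsumoto's formula approaches one bit per letter.

**Keywords:** perception-distortion tradeoff, zero-delay coding, common randomness

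**Classification:** Fundamental theories for communications

## 1 Introduction

A lossy code is usually judged by the distance between its input and its output. A listener or viewer also cares whether the output seems genuine. Blau and Michaeli [1] measured the latter quality by a distance between probability distributions, and showed that the two goals can conflict.

Matsumoto [2] brought the information rate into this picture. He considered deterministic block codes with distortion at most $D$, whose output distribution is within variational distance $S$ of the source distribution. He proved that the least rate is the *maximum* of the rate needed for $D$ alone and the rate needed for $S$ alone. His encoder inspects the whole block and then selects a lossless or a lossy codebook.

Nomura [3] studied this setting for $f$-divergences. For memoryless sources, block codes with limited common and private randomness were characterized in [4, 5, 6]. A randomized scalar quantizer with a prescribed output distribution was studied in [7]; it has no delay, but its common randomness is unlimited. Sequential coding with perception constraints appears in [8, 9], where the messages have variable length and common randomness is again unlimited. We know of no earlier characterization for fixed-rate zero-delay codes with limited randomness, or with none.

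In this letter we ask how much of the maximum formula survives when each letter must be reproduced as soon as it arrives. Without a perception constraint, a scalar quantizer is optimal for a memoryless source [10]. With the constraint, the messages must also supply entropy to the output, and this competes with describing the current letter. For finite memoryless sources and additive distortion we prove the following.

- Theorem 2 gives the least distortion for all randomness rates and every $S<1$.
- Theorem 4 treats the deterministic codes of [2] at rates above the entropy. They attain the same lower bound when $S$ is close to 1, or for any $S>0$ after a bounded start-up period. We do not determine the least $S$ when the start-up period is also observed.
- Section 4 gives sources for which, with $S$ close to 1, distortion alone needs $k$ messages per letter, perception alone needs $l$, and both together need $k+l-1$. It also shows that no fixed frame length restores the maximum formula.

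Several ideas are borrowed. Using the hidden past as common randomness is known in repeated games [11] and in strong coordination [12]. Lemma 3 is a tree version of soft covering [13, 14], proved by conditioning on one path as in [15]. The urn in Section 3 imitates Burke's output theorem for queues [16], and the square-summable bias there is in the spirit of Kakutani [17].

All logarithms are to base 2, and $h$ is the binary entropy function.

## 2 Preliminaries

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $P$ on a finite alphabet $\mathcal X$, where $|\mathcal X|\ge2$ and $p_{\min}=\min_xP(x)>0$. Let $\delta:\mathcal X^2\to[0,\infty)$ satisfy $\delta(x,x)=0$, and put $\delta_n(x^n,y^n)=\sum_t\delta(x_t,y_t)$. We write $\sigma$ for the variational distance, which is half the $\ell_1$ distance, and $\text{p-}\limsup$ for the limit superior in probability [13].

Fix an integer $m\ge2$. A *zero-delay code* of length $n$ and rate $\log m$ produces
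$$M_t=f_t(K,X^t)\in\{1,\ldots,m\},\qquad Y_t=g_t(K,J,M^t)\in\mathcal X\qquad(1\le t\le n).$$
The common seed $K$ and the decoder's seed $J$ take values in finite sets $\mathcal K$ and $\mathcal J$, and $K,J,X^n$ are independent. The maps and seeds may depend on $n$. The code is *deterministic* if both seeds are constant.

**Definition 1.** A triple $(m,D,S)$ is *achievable with randomness rates* $R_c,R_d\in[0,\infty]$ if some sequence of zero-delay codes satisfies
$$\limsup_{n\to\infty}\tfrac1n\log|\mathcal K|\le R_c,\qquad\limsup_{n\to\infty}\tfrac1n\log|\mathcal J|\le R_d,\tag{1}$$
$$\text{p-}\limsup_{n\to\infty}\tfrac1n\delta_n(X^n,Y^n)\le D,\tag{2}$$
$$\limsup_{n\to\infty}\sigma(P_{Y^n},P^n)\le S.\tag{3}$$

Define $D(m,R_c,R_d)$ as the minimum of $\mathrm E\,\delta(X,Y)$ over distributions
$$P_W(w)P(x)P_{M|WX}(\mu|w,x)P_{Y|WM}(y|w,\mu),$$
with $W$ finite-valued and $M\in\{1,\ldots,m\}$, such that
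$$P_Y=P,\qquad H(M,Y|W)+R_c\ge H(P),\qquad H(Y|W,M)\le R_d.\tag{4}$$
The value is $\infty$ if there is no such distribution.

Let $\Pi$ be the compact set of distributions of the form $\pi(x,\mu,y)=P(x)e(\mu|x)d(y|\mu)$, and put
$$\Phi(\pi)=\bigl(\pi_Y,\ \mathrm E_\pi\delta,\ H_\pi(M,Y),\ H_\pi(Y|M)\bigr).$$
Choosing $W$ amounts to choosing a point in the convex hull of $\Phi(\Pi)$. This hull is compact, so the minimum is attained whenever it is finite.

**Theorem 2.** *Let $0\le S<1$. Then $(m,D,S)$ is achievable with randomness rates $R_c,R_d$ if and only if*
$$D\ge D(m,R_c,R_d).$$
*The converse remains true if the encoder also has unlimited private randomness.*

Note that Eq. (4) does not ask for $R_c\ge H(W)$. The code will obtain $W$ from its own past messages.

**Proof of the converse part:** Take codes satisfying Eqs. (1)–(3), and fix $\epsilon\in(0,1)$. For the analysis we disclose a few source letters. Let $B_t$ be i.i.d. Bernoulli($\epsilon$) variables independent of the code and the source. Put $V_t=X_t$ if $B_t=1$, and $V_t=*$ otherwise. Let $\mathcal F_t$ be generated by $(K,M^t,V^t,Y^t)$, and let $\pi_t$ be the conditional distribution of $(X_t,M_t,Y_t)$ given $\mathcal F_{t-1}$.

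Whether or not the encoder is randomized, $J$ is independent of $(K,X^n,M^n,V^n)$, and $Y^t$ is a function of $(K,J,M^t)$. Hence $X_t$ is independent of $\mathcal F_{t-1}$, and $X_t$ and $Y_t$ are independent given $(\mathcal F_{t-1},M_t)$. Thus $\pi_t\in\Pi$. For the same reason,
$$P_{Y^n|KM^n}(Y^n|K,M^n)=\prod_t\pi_t(Y_t|M_t).$$

Write $\approx$ when the difference of two sides tends to zero in probability. An average of martingale differences with bounded second moments is $\approx0$. Self-information on a fixed finite alphabet has a bounded second moment. Therefore
$$\text{the type of }Y^n\approx\tfrac1n\textstyle\sum_t(\pi_t)_Y,\tag{5}$$
$$\tfrac1n\delta_n(X^n,Y^n)\approx\tfrac1{\epsilon n}\textstyle\sum_tB_t\delta(X_t,Y_t)\approx\tfrac1n\sum_t\mathrm E_{\pi_t}\delta,\tag{6}$$
$$-\tfrac1n\log P_{Y^n|KM^n}(Y^n|K,M^n)\approx\tfrac1n\textstyle\sum_tH_{\pi_t}(Y|M).\tag{7}$$
The first step in Eq. (6) follows by conditioning on $(X^n,Y^n)$. The second uses the fact that $B_t\delta(X_t,Y_t)$ is $\mathcal F_t$-measurable.

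Given $\mathcal F_{t-1}$, the entropy of $V_t$ is $h(\epsilon)+\epsilon H(P)$. So the same argument shows that, with probability tending to one,
$$-\tfrac1n\log P_{M^nV^nY^n|K}(M^n,V^n,Y^n|K)\le\tfrac1n\textstyle\sum_tH_{\pi_t}(M,Y)+h(\epsilon)+\epsilon H(P)+\epsilon.\tag{8}$$

A variable with $N$ values has self-information above $\log N+n\epsilon/2$ with probability at most $2^{-n\epsilon/2}$. Given $(K,M^n)$, the output takes at most $|\mathcal J|$ values. Hence, with probability tending to one, the left side of Eq. (7) is at most $R_d+\epsilon$, and $-\frac1n\log P_K(K)\le R_c+\epsilon$.

Let $\mathcal T_n$ consist of the sequences $y^n$ whose type is within $\epsilon$ of $P$ and which satisfy
$$P^n(y^n)\le2^{-n(H(P)-\epsilon)},\qquad P_{Y^n}(y^n)\le2^{n\epsilon}P^n(y^n).$$
Since $P^n(\mathcal T_n)\to1$, Eq. (3) gives $\liminf\Pr[Y^n\in\mathcal T_n]\ge1-S>0$. On this event,
$$n(H(P)-2\epsilon)\le-\log P_{Y^n}(Y^n)\le-\log P_K(K)-\log P_{M^nV^nY^n|K}(M^n,V^n,Y^n|K).$$

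For large $n$, some realization therefore satisfies all the above estimates and has distortion at most $n(D+\epsilon)$. For that realization, the point $\frac1n\sum_t\Phi(\pi_t)$ lies in the convex hull of $\Phi(\Pi)$. It meets Eq. (4) and the bound $D$ up to errors that vanish with $\epsilon$. Compactness finishes the converse part. ∎

For the direct part we first allow unlimited randomness and then remove it. A *scheme* is a joint distribution
$$\prod_{t=1}^nP_{W_t}(dw_t)\,P(x_t)\,e_t(\mu_t|w_t,x^t)\,d_t(y_t|w^t,\mu^t),$$
where the shared variables $W_t$ may have real components. Let $Q$ be its distribution of $Y^n$. Suppose that functions $b_t$ and numbers $N_t\ge1$ satisfy the following conditions.

**(A)** $\sum_xP(x)e_t(\mu|w,x^{t-1}x)\le b_t(\mu|w)$ for all $\mu,w,x^{t-1}$.

**(B)** The history $(W^t,X^t,M^t,Y^t)$ determines a state $\Theta_t$ with at most $N_t$ values, given which $Y_{t+1}^n$ is independent of that history.

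Put $A_0=1$ and
$$A_t=\frac{\prod_{i\le t}d_i(Y_i|W^i,M^i)}{P^t(Y^t)}\sum_{s=0}^tP^s(X^s)\prod_{i=s+1}^tb_i(M_i|W_i),\tag{9}$$
$$\Gamma_n=\max_{0\le t\le n}(t+1)^2N_{t+1}A_t,$$
where $N_{n+1}\ge1$ is arbitrary.

**Lemma 3.** *Let $K$ be a seed with $\max_kP_K(k)\le\kappa$. There is a random family $\mathcal C$ of maps $W_t=w_t(K,M^{t-1})$ and $M_t=f_t(K,X^t)$ with the following properties when the decoder draws $Y_t$ privately from $d_t$. Averaged over $\mathcal C$, the variables $(W^n,X^n,M^n,Y^n)$ follow the scheme. The distribution $Q_{\mathcal C}$ of $Y^n$ given $\mathcal C$ satisfies, for every $\lambda>0$,*
$$\bigl(\mathrm E\,\sigma(Q_{\mathcal C},Q)\bigr)^2\le2\Pr[\kappa\Gamma_n>\lambda]+4|\mathcal X|\lambda.$$

**Proof:** Draw independent labels $w_t(k,\mu^{t-1})\sim P_{W_t}$ and independent uniform labels $U_t(k,x^t)\in[0,1)$, one for each value of the arguments. The encoder uses $U_t(K,X^t)$ to sample $M_t$ from $e_t(\cdot|W_t,X^t)$. A run of the code reads fresh labels at each step. It therefore follows the scheme, independently of $K$.

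Let $\mathcal R=(K,W^n,X^n,M^n,Y^n)$ be one run. Make a second run, marked by primes, with the same labels but an independent seed, source and decoder randomness. Then
$$\mathrm E[Q_{\mathcal C}(Y^n)\mid\mathcal R]=\Pr[Y'^n=Y^n\mid\mathcal R].$$
Given $\mathcal R$, the labels not read by the first run keep their original independent distributions. So the event $K'\ne K$ contributes at most $Q(Y^n)$.

Let $E_t$ be the event that $K'=K$, that the longest common prefix of $M^n$ and $M'^n$ has length $t$, and that $Y'^t=Y^t$. Split $E_t$ according to the length $s$ of the longest common prefix of $X^t$ and $X'^t$. The first $s$ source letters agree with probability $P^s(X^s)$. At each time $i\in(s,t]$ the second run reads the same $W_i$ and a new uniform label. By (A), this step contributes a factor of at most $b_i(M_i|W_i)$. Including the decoder's factors, we obtain
$$\Pr[E_t\mid\mathcal R]\le\kappa A_tP^t(Y^t).$$

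On $E_t$ with $t<n$, both the message prefixes and the source prefixes of length $t+1$ differ. The two runs thus read disjoint labels after time $t+1$. Consequently the distribution $Q_t$ of $(Y'_{t+2},\ldots,Y'_n)$ given $E_t$ and $\mathcal R$ depends only on the first run up to time $t+1$. Give the empty string probability one, also when $t=n$, and put
$$\rho_t=\frac{P^t(Y^t)\,Q_t(Y_{t+2}^n)}{Q(Y^n)},\qquad\Lambda=\kappa\sum_{t=0}^nA_t\rho_t.$$
We have shown that
$$\mathrm E\bigl[Q_{\mathcal C}(Y^n)/Q(Y^n)\mid\mathcal R\bigr]\le1+\Lambda.\tag{10}$$

For $t<n$ and any state $\theta$, condition (B) gives
$$Q(y^n)\ge P_{Y^{t+1}\Theta_{t+1}}(y^{t+1},\theta)\,\Pr[Y_{t+2}^n=y_{t+2}^n\mid\Theta_{t+1}=\theta].$$
The mean of $\rho_t$ given the first run up to time $t+1$ is therefore at most $P^t(Y^t)/P_{Y^{t+1}\Theta_{t+1}}(Y^{t+1},\Theta_{t+1})$. Hence $\mathrm E\rho_t\le|\mathcal X|N_{t+1}$. Also $\mathrm E\rho_n\le1$. Since $\sum_t(t+1)^{-2}<2$,
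$$\mathrm E\min\{1,\Lambda\}\le\Pr[\kappa\Gamma_n>\lambda]+2|\mathcal X|\lambda.$$

Finally, let $F=\sum_{y^n}\sqrt{Q_{\mathcal C}(y^n)Q(y^n)}$. By Jensen's inequality and Eq. (10),
$$\mathrm EF=\mathrm E\bigl[(Q_{\mathcal C}(Y^n)/Q(Y^n))^{-1/2}\bigr]\ge\mathrm E\bigl[(1+\Lambda)^{-1/2}\bigr]\ge1-\mathrm E\min\{1,\Lambda\}.$$
The lemma follows from $\sigma(Q_{\mathcal C},Q)^2\le1-F^2\le2(1-F)$. ∎

**Proof of the direct part of Theorem 2:** Rates above $H(P)$ can be lowered to $H(P)$ without affecting Eq. (4), so assume that both are finite. Repeat an optimal distribution independently at each time. This is a scheme with $Q=P^n$, $b_t=P_{M|W}$ and $N_t=1$.

Four kinds of log-probabilities occur in Eq. (9). By Hoeffding's inequality, with probability tending to one, their sums over all subintervals of $[1,n]$ are within $n^{2/3}$ of their means. The logarithm of the $s$-th term of $A_t$ is then at most
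$$(t-s)\bigl(H(P)-H(M|W)\bigr)-tH(Y|W,M)+4n^{2/3}\le nR_c+4n^{2/3}.$$
Take $K$ uniform on $\lceil2^{nR_c+n^{3/4}}\rceil$ values. Then $\kappa\Gamma_n\to0$ in probability, and Lemma 3 gives $\mathrm E\,\sigma(Q_{\mathcal C},P^n)\to0$.

The decoder can generate $Y^n$ without delay from one uniform point of $[0,1)$ by successive subdivision [18]. Each $y^n$ then corresponds to an interval of length $\prod_tP_{Y|WM}(y_t|W_t,M_t)$. Replace that point by a uniform point $J$ of a grid of size $\lceil2^{nR_d+n^{3/4}}\rceil$. Each interval loses probability at most $1/|\mathcal J|$. The joint distribution of the code and the run therefore moves in variational distance by at most
$$\mathrm E\min\Bigl\{1,\ \Bigl(|\mathcal J|\prod_tP_{Y|WM}(Y_t|W_t,M_t)\Bigr)^{-1}\Bigr\},$$
which tends to zero because $H(Y|W,M)\le R_d$.

Averaged over $\mathcal C$, the probability that $\delta_n(X^n,Y^n)>nD+n^{2/3}$ also tends to zero. Markov's inequality now selects realizations of $\mathcal C$ that satisfy Eqs. (1)–(3) with $S=0$. ∎

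**Remark.** If $R_c=0$, the common seed can be dropped altogether. Fix a letter $a$. During the first $O(n^{3/4})$ steps the encoder sends the indicator of $X_t=a$, while the decoder outputs private samples of $P$. These messages then serve as $K$, since Lemma 3 does not need a uniform seed.

## 3 Tradeoff with deterministic codes

Put $D_m=D(m,0,0)$. By Eq. (4),
$$D_m=\min\bigl\{\mathrm E\,\delta(X,g(W,M))\ :\ W\text{ independent of }X,\ \ g(W,M)\sim P,\ \ H(M|W)\ge H(P)\bigr\}.\tag{11}$$
This is finite exactly when $H(P)\le\log m$. Indeed, one may then take $W\sim P$, $g(W,M)=W$ and $M$ uniform.

Theorem 2 shows that $D_m$ is a lower bound for deterministic codes, but its direct part uses seeds that grow with $n$. We now remove them. If $m\ge|\mathcal X|$, the identity code is optimal. If $m<|\mathcal X|$, a deterministic $Y_1$ misses some letter, which forces $S\ge p_{\min}$. Some start-up cost is thus unavoidable.

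**Theorem 4.** *Assume $H(P)<\log m<\log|\mathcal X|$.*

*(a) For every $\eta>0$ there are an integer $T$ and deterministic zero-delay codes that satisfy Eq. (2) with $D=D_m$ and*
$$\sigma(P_{Y_{T+1}^n},P^{n-T})\le\eta\qquad\text{for all }n>T.$$

*(b) There is $S_0<1$ such that, for all $S\in[S_0,1)$, the triple $(m,D,S)$ is achievable by deterministic zero-delay codes if and only if $D\ge D_m$.*

A deterministic code always has $P_{Y^t}(Y^t)\ge P^t(X^t)$. In the i.i.d. scheme above, however, $\log P^t(Y^t)-\log P^t(X^t)$ is a centered random walk, which generally falls to order $-\sqrt t$. We shall reduce its fluctuation to about $t^{1/3}$ by a feedback that the observer can hardly detect. A slight bias will then add a drift of order $t^{2/5}$.

**Proof:** The converse in (b) is contained in Theorem 2. For the direct part, take a minimizer in Eq. (11). Let $G$ be the stochastic matrix from $X$ to $g(W,M)$, so that $PG=P$. Let $a$ be a most probable letter. Since $P$ is not uniform, $H(P)+\log P(a)>0$. Below, $c$ denotes positive constants.

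*Step 1: the scheme.* Fix a large integer $t_0$. With $u=t+t_0$, put
$$L_t=\lceil u^{2/3}\rceil,\qquad\epsilon_t=u^{-3/5},\qquad\gamma_t=1/\log u,\qquad\ell_t=\lceil\log^2u\rceil.$$
Divide time into consecutive segments, where a segment starting at time $t$ has length $\ell_t$. Its first $\lceil|\mathcal X|\log(\ell_t+1)\rceil$ slots form a *header*. There the encoder sends the letter counts of the source in the preceding segment, if there is one.

Header slots are called *idle*. Any other slot is idle with probability $\gamma_t$, by a shared coin, and then $M_t$ is uniform. Let $\alpha_t\in\{1,\gamma_t\}$ be the probability that slot $t$ is idle. In a slot that is not idle, the terminals share a fresh copy $\tilde W_t$ of $W$. The encoder draws $M_t$ from $P_{M|WX}(\cdot|\tilde W_t,X_t)$, and the decoder sets $Z_t=g(\tilde W_t,M_t)$.

To define $Z_t$ in idle slots, let $\xi_1,\xi_2,\ldots$ be shared i.i.d. samples of $P$. Writing $\nu$ for the vector of letter counts of a string, put
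$$q_t=\frac{\nu(\xi^{L_t})+\nu(X^t)-\nu(Z^{t-1})}{L_t+1}.$$
This is the composition of an urn that receives the letters $\xi_i$ and $X_i$ and releases the letters $Z_i$. Define $\hat q_t$ in the same way, with the source letters of the current and preceding segments replaced by $a$. The decoder knows $\hat q_t$ from the headers, and
$$\|\hat q_t-q_t\|_1\le4\ell_t/L_t.\tag{12}$$

Let $\mathcal N_t$ be the set of distributions $q$ with $\|q-P\|_1\le\gamma_tp_{\min}/6$, and let $[\cdot]$ be the Euclidean projection onto $\mathcal N_t$. Put
$$r_t(q)=qG+(q-qG)/\alpha_t.$$
This map fixes $P$ and is $(3/\gamma_t)$-Lipschitz in $\ell_1$. For $q\in\mathcal N_t$ it is therefore a distribution with all entries at least $p_{\min}/2$, and
$$(1-\alpha_t)\,qG+\alpha_t\,r_t(q)=q.\tag{13}$$
In an idle slot the decoder draws $Z_t$ from $r_t([\hat q_t])$. In every slot it outputs $Y_t=a$ with probability $\epsilon_t$, and $Y_t=Z_t$ otherwise.

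Let $W_t$ collect $\tilde W_t$, the shared coin, the newly needed $\xi_i$, and all randomness used by the decoder at time $t$. Then every $d_t$ is a point mass. Condition (A) holds with $b_t=1$ in headers, $b_t=1/m$ in other idle slots, and $b_t=P_{M|W}$ in the remaining slots.

For condition (B), take as the state the urn content
$$C_t=\nu(\xi^{L_t})+\nu(X^t)-\nu(Z^t),$$
together with the source letter counts of the preceding segment and of the current segment so far. We may take $N_t=(4u)^{3|\mathcal X|}$.

*Step 2: an ideal process.* For the analysis only, modify the scheme as follows. If $q_t\in\mathcal N_t$, an idle slot uses $r_t(q_t)$. If $q_t\notin\mathcal N_t$, set $Z_t=X_t$, whether or not the slot is idle.

We claim that in this process the $Z_t$ are i.i.d. with distribution $P$, and that $C_t$ is multinomial$(L_t,P)$ and independent of $Z^t$. Suppose this holds at time $t-1$, starting from an empty urn at time 0. Then $(L_t+1)q_t$ is the count vector of $L_t+1$ i.i.d. letters independent of $Z^{t-1}$, one of which is $X_t$. Given $(q_t,Z^{t-1})$, the letter $X_t$ therefore has distribution $q_t$. So does $Z_t$, by Eq. (13) or because $Z_t=X_t$. Thus $Z_t$ is distributed as a uniformly chosen member of the sample, and removing it leaves an independent multinomial vector. This proves the claim.

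We next compare the two processes as distributions of the infinite trajectory of $\xi,\tilde W,X,M,Z,Y$ and the idle indicators. Introduce an intermediate process, which differs from the scheme only by using $r_t([q_t])$ in idle slots. By the chain rule, the $\chi^2$ bound on relative entropy and Eq. (12), the relative entropy of the scheme with respect to it is at most
$$c\sum_t\Bigl(\frac{\ell_t}{\gamma_tL_t}\Bigr)^2=O\Bigl(\sum_{u>t_0}u^{-4/3}\log^6u\Bigr).$$
The intermediate and ideal processes can be coupled to agree until $q_t\notin\mathcal N_t$. By the claim and Hoeffding's inequality, this ever happens with probability at most $\sum_t2|\mathcal X|\exp(-c\gamma_t^2L_t)$. Finally, the ideal outputs are independent, and their relative entropy with respect to $P^n$ is at most $c\sum_t\epsilon_t^2$.

All three bounds vanish as $t_0\to\infty$. Given $\lambda>0$, Pinsker's inequality lets us fix $t_0$ so that
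$$\sigma(\text{scheme},\text{ideal process})\le\lambda,\qquad\sigma(Q,P^n)\le2\lambda\quad\text{for all }n.\tag{14}$$

*Step 3: a bound on $A_t$ in the ideal process.* Equation (9) now reads
$$A_t=\frac{P^t(Z^t)}{P^t(Y^t)}\cdot\frac{P^t(X^t)}{P^t(Z^t)}\cdot\sum_{s=0}^t2^{\zeta_{s+1}+\cdots+\zeta_t},\qquad\zeta_i=\log\frac{b_i(M_i|W_i)}{P(X_i)}.$$
This is a function of the trajectory, so we may evaluate it in the ideal process. By the Borel–Cantelli lemma, each estimate below holds almost surely for all large $t$.

The variables $\log P(Y_i)-\log P(Z_i)$ are independent, bounded and nonnegative, with means $\epsilon_i(H(P)+\log P(a))$. By the Chernoff bound, the first factor is at most $2^{-ct^{2/5}}$.

The vector $\nu(X^t)-\nu(Z^t)=C_t-\nu(\xi^{L_t})$ is a difference of two multinomial$(L_t,P)$ vectors. By Hoeffding's inequality, the second factor is at most $2^{O(t^{1/3}\log t)}$.

The $\zeta_i$ are independent and bounded. Their mean is $H(P)$ in a header. Elsewhere it is at most $-\gamma_i(\log m-H(P))$, because $H(M|W)\ge H(P)$. The header occupies a fraction $o(\gamma_i)$ of its segment. So, if $t_0$ was chosen large enough, any $j$ consecutive terms within $[1,t]$ have total mean at most $-c\gamma_tj+O(\ell_t)$. Here the last term covers the two incomplete segments. Hoeffding's inequality and a union bound give, simultaneously for all $j=t-s$,
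$$\zeta_{s+1}+\cdots+\zeta_t\le-c\gamma_tj+\sqrt j\,\log t+O(\ell_t)\le O(\log^3t).$$

Altogether $\log A_t\le-ct^{2/5}+O(t^{1/3}\log t)$. Since $N_t$ grows polynomially, $\Gamma_\infty=\sup_t(t+1)^2N_{t+1}A_t$ is almost surely finite in the ideal process.

*Step 4: the code.* Choose $T$ so large that $\kappa=\max\{P(a),1-P(a)\}^T$ satisfies $\Pr[\kappa\Gamma_\infty>\lambda]\le\lambda$ in the ideal process. In $T$ preliminary slots the encoder sends the indicator of $X_t=a$, and the decoder outputs $a$. Use these $T$ messages as $K$ in Lemma 3, applied to the remaining $n-T$ slots. By Eq. (14),
$$\mathrm E\,\sigma(Q_{\mathcal C},P^{n-T})\le2\lambda+2\sqrt{(1+|\mathcal X|)\lambda},$$
which is at most $\eta/3$ if $\lambda$ was chosen small enough.

In the scheme, the expected number of slots that are idle or have $Y_t\ne Z_t$ is $o(n)$. By the law of large numbers, there is $\omega_n\to0$ such that the distortion exceeds $n(D_m+\omega_n)$ with probability at most $\omega_n$. By Markov's inequality, some realization of $\mathcal C$ has variational distance at most $\eta$ and excess probability at most $3\omega_n$. Every $d_t$ is a point mass and $K$ is a function of the source, so this code is deterministic. This proves (a).

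Now take $\eta=1/2$. Since $Y^T=(a,\ldots,a)$,
$$1-\sigma(P_{Y^n},P^n)=\sum_{y\in\mathcal X^{n-T}}\min\{Q_{\mathcal C}(y),\,P(a)^TP^{n-T}(y)\}\ge P(a)^T/2.$$
Hence (b) holds with $S_0=1-P(a)^T/2$. ∎

## 4 Examples with memoryless sources

### 4.1 A ternary source

Let $P=(1-2p,p,p)$ on $\{0,1,2\}$ with $H(P)=h(2p)+2p<1$. Let $m=2$, and let $\delta$ be the Hamming distance. Without a perception constraint, the least zero-delay distortion is $p$. A decoder with a coin attains $p$ even with $S=0$: it learns whether $X_t=0$, and otherwise outputs 1 or 2 at random. For deterministic codes we show that
$$D_2=4p-3p\beta>p,\qquad\text{where }\beta\in(4p,1)\text{ solves }\ \beta\bigl(1-h(2p/\beta)\bigr)=1-H(P).\tag{15}$$
For $p=0.1$ this gives $D_2\approx0.201$. Thus any constraint $S<1$ at least doubles the distortion, although the rate exceeds the entropy.

Take a feasible distribution in Eq. (11). Let $\beta'$ be the probability that $g(W,\cdot)$ maps exactly one message to 0, and let $v$ be the conditional probability of $Y\ne0$ in that case. Let $\tau$ be the probability that no message is mapped to 0. Then $\beta'v+\tau=2p$, and concavity of $h$ gives $\beta'(1-h(v))\le1-H(P)$. Moreover,
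$$\Pr[X=Y]\le(1-\beta'-\tau)(1-2p)+\beta'(1-v+p)+2p\tau=1-4p+p\bigl(8p+\beta'(3-4v)\bigr).$$

Put $v_0=2p/\beta<1/2$. For the lower bound it suffices to show $\beta'(3-4v)\le\beta(3-4v_0)$. If $v\ge v_0$, this follows from $\beta'\le2p/v\le\beta$. If $v<v_0$, it follows because $(3-4v)/(1-h(v))$ increases on $[0,1/2)$, as is seen from $1-h(v)\le(1/2-v)h'(v)$.

For equality, with probability $1-\beta$ let $M$ be uniform and $Y=0$. Otherwise use the reproduction pair $\{0,1\}$ or $\{0,2\}$, with equal probabilities. Select the nonzero letter whenever $X\ne0$, and often enough when $X=0$ to give it total probability $v_0$. This proves Eq. (15).

Longer frames do not restore the maximum formula. Keep this source, but let $\delta$ count only confusions between zero and nonzero letters. Regard $j$ letters as one, with $m=2^j$. Zero distortion alone is achievable, and so is some $S<1$ alone, by Theorem 4. However, zero distortion in Eq. (11) uses exactly one message for each of the $2^j$ patterns of zeros. Then $H(M|W)=jh(2p)<jH(P)$. So for every $j$ and every $S<1$, deterministic codes cannot meet both requirements.

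### 4.2 Sources for which the alphabets add

The code of [2] is a union of two codebooks, which costs at most one bit per block. With zero delay, a similar cost can be necessary at every letter.

**Theorem 5.** *Let $k,l\ge2$ be integers.*

*(a) If $H(P)\le\log l$, then $D_{k+l-1}\le D(k,\infty,\infty)$.*

*(b) There are a source, a distortion function and $S_0<1$ with the following property for every $S\in[S_0,1)$. The least $m$ for deterministic zero-delay codes is $k$ under Eq. (2) with $D=0$, is $l$ under Eq. (3), and is $k+l-1$ under both.*

**Proof:** (a) Take a minimizer for $D(k,\infty,\infty)$, and include the decoder's random map in $W$. Given $W=w$, split each message $\mu$ into $\lceil lP_{M|W}(\mu|w)\rceil$ equally likely copies with the same reproduction. There are at most $k+l-1$ copies, each of probability at most $1/l$. The new message has conditional entropy at least $\log l\ge H(P)$.

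(b) Divide $\mathcal X$ into one large class of $k+l$ letters and $k-1$ singleton classes. Let $\delta$ be 0 within a class and 1 between classes. Give the singletons total probability $\epsilon$. On the large class, fix a positive conditional distribution with entropy $H_0\in(\log(l-1),\log l)$. Take $\epsilon>0$ so small that
$$\log(l-1)<H(P)<\log l,\qquad(1-\epsilon)\log(l-1)+\epsilon\log(k+l)<(1-\epsilon)H_0.\tag{16}$$

Sending the class gives $D=0$ with $k$ messages. With fewer messages, some class is unavailable at every step, so the distortion is positive. By Theorems 2 and 4, perception alone needs exactly $l$ messages when $S<1$ is close to 1. Sampling within the class shows $D(k,\infty,\infty)=0$. So (a) and Theorem 4 show that $k+l-1$ messages suffice for both requirements.

Suppose that $D_m=0$ for some $m\le k+l-2$. Given $W$, the message determines the class of $X$. Every singleton takes a message, which leaves at most $l-1$ for the large class. Writing $H_1$ for the entropy of the class, Eq. (16) gives
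$$H(M|W)\le H_1+(1-\epsilon)\log(l-1)+\epsilon\log(k+l)<H_1+(1-\epsilon)H_0=H(P).$$
This contradicts Eq. (11). Hence $D_m>0$, and Theorem 2 completes the proof. ∎

For $k=l$, the rate exceeds the maximum of the two separate rates by $\log(2-1/k)$, which tends to one bit per letter.

### 4.3 A uniform source on a hexagon

For one-shot and block codes without common randomness, perfect perception doubles the least mean squared error [19]. Theorem 2 shows that zero-delay codes with memory can pay less.

Let $X$ be uniform on the sixth roots of unity, indexed by $\mathbb Z_6$. Let $\delta(x,y)=|x-y|^2$ and $m=2$. Among two-level quantizers with arbitrary reproduction points, the best splits of sizes $1+5$, $2+4$ and $3+3$ have errors $4/5$, $5/8$ and $5/9$. The least zero-delay error is thus $5/9$. A memoryless code with uniform output and no common randomness therefore has error at least $10/9$.

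Now let $W$ be uniform on $\mathbb Z_6$. Let $M$ tell which of $W$ and $W+3$ is within one step of $X$. The decoder adds to that point an independent offset $\Delta$, equal to 0 with probability $0.58$, to each of $\pm1$ with probability $0.19$, and to each of $\pm2$ with probability $0.02$.

The output is uniform. Since $H(\Delta)>1.59>\log3$, we have $H(M,Y|W)=1+H(\Delta)>\log6$. Therefore
$$D(2,0,\infty)\le2-2\cdot\tfrac23\cdot\tfrac34=1<\tfrac{10}9.$$
By the remark in Section 2, distortion 1 is achievable with $S=0$ and no common seed. So memory strictly helps, although the source is memoryless.
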